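# On the complexity of convex interpolation and intrinsic projection on hyperbolic space forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, finitely many prescribed values and subgradients come from a convex function exactly when one inequality holds for each ordered pair of points. This paper shows that the same question on the hyperbolic space $\mathbb H^n$ is PSPACE-hard, and that its version with an inverse polynomial gap is PSPACE-complete. Hence geodesically convex functions admit no efficiently verifiable interpolation conditions, unless NP = PSPACE. The same construction shows that projecting onto the convex hull of finitely many points, a convex quadratic program in $\mathbb H^n$, becomes PSPACE-complete in $\mathbb H^n\times\mathbb R$, already at inverse polynomial accuracy. The proof turns convex envelopes into a control problem for martingales, in which Brownian excursions toss the coins of an interactive proof.

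## 1. Introduction

Convex optimization in Euclidean space relies on two elementary operations with finite data. The first is the projection onto the convex hull of given points. The second is convex interpolation: triples $(x_i,f_i,g_i)$ consist of points, values and subgradients of a convex function if and only if $f_j\ge f_i+g_i\cdot(x_j-x_i)$ for all $i,j$. Conditions of this kind underlie the exact worst-case analysis of first-order methods [18].

Bergmann, Ferreira, Németh and Zhu [1] identify the computation of intrinsic projections, even onto simple convex sets, as a main obstacle to projected methods on manifolds. On hyperbolic space forms they reduce it to a Lorentz projection onto a convex cone. The gradient projection method has since been studied on Hadamard manifolds [8], where convex hulls of finite sets are less well understood. For positive definite matrices, Fletcher, Moeller, Phillips and Venkatasubramanian [9] replace them by intersections of horoballs. Lubiw, Maftuleac and Owen [11] compute them in two-dimensional CAT(0) complexes with one vertex, and show that a natural certificate of membership fails. Lytchak and Petrunin [12] prove that in generic manifolds of dimension at least three they are typically not closed.

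Interpolation is delicate already in hyperbolic space. Criscitiello and Boumal [5, Section 8] showed that the natural pairwise conditions are not sufficient, and pointed to this as a reason why lower bounds are hard to prove. Tight oracle lower bounds [4, 19] and obstructions to interior-point methods [6] have since been found. These results do not say whether other usable interpolation conditions exist.

This paper shows that they do not, unless NP = PSPACE. We prove that it is PSPACE-complete to distinguish first-order data on $\mathbb H^n$ that are exactly interpolable from data that miss interpolability by an inverse polynomial amount (Theorem 11). We also prove that approximate projection onto the convex hull of finitely many points is PSPACE-complete in $\mathbb H^n\times\mathbb R$ (Theorem 10). Thus one flat direction destroys the tractability provided by the cone. In both results the dimension is part of the input and the hyperbolic points lie in a ball of fixed radius. The hardness is therefore due neither to high precision nor to the exponential growth of large balls.

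The proof compares the convex envelope of nearby data with the least value of $\mathbb E\int h(Y)\,d\langle Y\rangle$, where $h$ is affine and $Y$ is a Euclidean martingale ending in the data set. We choose the data so that a nearly optimal $Y$ must, round after round, select one of two lines and run a Brownian motion along it. The line is a player's move, and the sign of the excursion in progress at a prescribed time is a fair coin. Several ingredients are classical: the duality between convex functions and martingales on manifolds [7], the control interpretation of Euclidean convex envelopes [13], and the hardness of games against nature [3, 15, 17]. Our analysis of one round is in the spirit of verification arguments for optimal Skorokhod embeddings [14].

Section 2 recalls the geometry and states the two problems. Section 3 relates convex hulls to martingales, and Section 4 encodes a game in a martingale problem. Section 5 proves the main theorems, and Section 6 concludes.

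### 1.1. Notation

The Euclidean inner product and norm are $a\cdot b$ and $|a|$, and $e^1,e^2,\dots$ are the canonical vectors. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute. The symbol $B$ denotes a real Brownian motion started at $0$. We use standard stochastic calculus [16], and stopping times may be infinite.

For a continuous vector martingale $Y$, the sum of the quadratic variations of its coordinates is $\langle Y\rangle$. If $|Y|\le b$, if $h$ is a bounded continuous martingale and if $S$ is a stopping time, then
$$
\mathbb E\langle Y\rangle_\infty^j\le j!\,b^{2j},\qquad \mathbb E\int_0^S h\,d\langle Y\rangle=\mathbb E\big[h_S\langle Y\rangle_S\big].\tag{1.1}
$$
The first relation is the energy inequality, and the second is integration by parts. For a finite set $V\subset\mathbb R^n$, a *$V$-martingale* is a bounded continuous martingale $Y$, on any filtered probability space, such that $Y_0$ is deterministic and $Y_\infty\in V$.

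## 2. Basic results about hyperbolic space forms

Rescaling the metric does not affect convexity, so we fix the curvature at $-1$. We use Klein coordinates, in which $x\in\mathbb R^n$ with $|x|<1$ represents the point $(x,1)/\sqrt{1-|x|^2}$ of the hyperboloid. The origin is $o$, the geodesics are chords, and $d(o,x)=\operatorname{artanh}|x|$. The metric, the Christoffel form and the Hessian are
$$
\|v\|_x^2=\frac{|v|^2}{1-|x|^2}+\frac{(x\cdot v)^2}{(1-|x|^2)^2},\qquad \Gamma_x(v)=\frac{2\,x\cdot v}{1-|x|^2}\,v,\qquad \operatorname{Hess}f(v,v)=f''(v,v)-f'(\Gamma_x(v)).\tag{2.1}
$$
We put $\mathbb B=\{|x|\le 1/2\}$.

Both $\mathbb H^n$ and $\mathbb H^n\times\mathbb R$ are Hadamard manifolds. Their distances are therefore jointly convex, and the projection $P_C$ onto a nonempty closed convex set is well defined [2, Chapter II.2]. A function on $\mathbb H^n$ is convex if and only if its epigraph is convex. For a finite set $Z$, we write $\operatorname{conv}Z$ for the smallest closed convex set containing $Z$. If $C\subset\mathbb H^n\times\mathbb R$ is compact and convex and $L>0$, then
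$$
f_{C,L}(x)=\min\{r+L\,d(x,x'):\ (x',r)\in C\}\tag{2.2}
$$
is convex and $L$-Lipschitz, and $f_{C,L}(x)\le r$ whenever $(x,r)\in C$.

**Remark 1.** In $\mathbb H^n$ itself, the cone description in [1] makes the projection onto $\operatorname{conv}Z$ easy. To project $x$, minimize the Lorentzian form $\langle u,u\rangle$ over the cone generated by $Z\times\{1\}$, subject to $\langle (x,1),u\rangle=-1$, and normalize the minimizer. The form is convex on this hyperplane, so the problem is solvable in polynomial time [10].

We now state the two problems. In both, the input consists of $n$, rational data, and an integer $M$ **written in unary**.

**Definition 1.** An instance of *Membership* is a finite set $Z\subset\mathbb B\times[-M,M]$ together with a point $p\in\mathbb B\times[-M,M]$. The task is to distinguish $p\in\operatorname{conv}Z$ from $d(p,\operatorname{conv}Z)\ge 1/M$.

**Definition 2.** Consider finitely many triples $(x_i,f_i,g_i)\in\mathbb B\times\mathbb R\times\mathbb R^n$ with $|f_i|,|g_i|\le M$. Regard $g_i$ as a covector at $x_i$, and put
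$$
l_i(x)=f_i+g_i\cdot\log_{x_i}x .
$$
The data are *interpolable* if some convex $f:\mathbb H^n\to\mathbb R$ satisfies $f(x_i)=f_i$ and $f\ge l_i$ for all $i$. Their *defect* is the least $\delta$ such that some convex $f:\mathbb H^n\to\mathbb R$ satisfies, for all $i$, both $f(x_i)\le f_i$ and $f\ge l_i-\delta$ on $\mathbb B$. The task in *Interpolation* is to distinguish interpolable data from data with defect at least $1/M$.

Such a problem is called PSPACE-complete if it is solvable in polynomial space and every language in PSPACE reduces to it in polynomial time. The next lemma expresses the defect through a convex hull.

**Lemma 1.** *With $C=\operatorname{conv}\{(x_i,f_i)\}$, the defect equals $\delta_0=\max_i\max_{(x,r)\in C}\,(l_i(x)-r)$.*

*Proof.* If $f$ is convex and $f(x_i)\le f_i$ for all $i$, then its epigraph contains $C$. So the defect is at least $\delta_0$. Conversely, if $L$ is a Lipschitz constant of all $l_i$ on $\mathbb B$, then $f_{C,L}\ge l_i-\delta_0$ on $\mathbb B$. ∎

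## 3. Convex hulls and martingales

In this section we describe hyperbolic convexity by Euclidean martingales with a weight. Let $X\subset\{|x|\le1/4\}$ be finite. For an $X$-martingale $K$, define
$$
D_s=\Big(\frac{1-|K_s|^2}{1-|K_0|^2}\Big)^{1/2}\exp\Big(\frac12\int_0^s\|dK\|_K^2\Big).\tag{3.1}
$$

**Lemma 2.** *Let $r:X\to\mathbb R$. The following statements hold.*

*(i) Every convex $f:\mathbb H^n\to\mathbb R$ and every $X$-martingale $K$ satisfy $f(K_0)\le\mathbb E[D_\infty f(K_\infty)]$.*

*(ii) The set $\mathcal M$ of all pairs $(K_0,r')$, where $K$ is an $X$-martingale and $r'\ge\mathbb E[D_\infty r(K_\infty)]$, is convex in $\mathbb H^n\times\mathbb R$.*

*Proof.* Itô's formula gives $dD=-D\,K\cdot dK/(1-|K|^2)$. Moreover, $\sup_sD_s\le 2\exp\langle K\rangle_\infty$, which is integrable by (1.1). For smooth $f$, it follows from (2.1) that the drift of $Df(K)$ is $\frac12D\operatorname{Hess}f(dK,dK)$. This proves (i) for smooth $f$. A general convex function is a locally uniform limit of smooth convex functions, obtained by averaging it over isometries near the identity against a smooth density. So (i) follows.

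For (ii), note that $\mathcal M$ is closed under increasing the last coordinate, so vertical segments cause no difficulty. Let $(x^0,r^0),(x^1,r^1)\in\mathcal M$ with $x^0\ne x^1$, and let $\lambda\in[0,1]$ be the normalized hyperbolic arclength on the chord $[x^0,x^1]$. From a point $x$ of the chord, run a Euclidean Brownian motion along the chord until it reaches an endpoint. Then continue with an independent copy of the martingale that belongs to that endpoint.

During the first phase, $D$ and $D\lambda(K)$ are martingales by the drift formula above. So the $D$-weighted probabilities of reaching $x^1$ and $x^0$ are $\lambda(x)$ and $1-\lambda(x)$. Since $D$ is multiplicative under concatenation,
$$
\mathbb E[D_\infty r(K_\infty)]\le(1-\lambda(x))\,r^0+\lambda(x)\,r^1 .
$$
Thus the geodesic segment between the two pairs lies in $\mathcal M$. ∎

## 4. A martingale problem that encodes a game

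This section is entirely Euclidean. Let $\mathcal E=\{\pm e^1,\pm e^2\}\subset\mathbb R^2$. A *game* has $N$ rounds and $m$ constraints $(I_i,\mathcal A_i)$, where $I_i\subseteq\{1,\dots,N\}$, $1\le|I_i|\le3$ and $\mathcal A_i\subseteq\mathcal E^{I_i}$. In round $k$ a player who knows the past chooses $e^1$ or $e^2$. A fair coin then supplies a sign, which gives $\omega_k\in\mathcal E$. The player wins if $(\omega_k)_{k\in I_i}\in\mathcal A_i$ for every $i$. The *value* of the game is the largest winning probability.

The following is a standard form of Shamir's theorem IP = PSPACE [17]; see also [3].

**Lemma 3.** *It is PSPACE-hard to distinguish games of value $1$ from games of value at most $1/2$. One may require that $N$ exceed any fixed constant, that $m\le2N$, and that each round belong to some $I_i$.*

*Proof.* Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ [17]. Let the player's choices encode the prover's bits, and let the signs encode the verifier's coins. In further rounds the player announces the gate values of the circuit that computes the verdict. Each gate, and the requirement of acceptance, gives one constraint. Finally, add dummy rounds, and then one trivial constraint for each round. ∎

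### 4.1. The construction

Set
$$
q=N^{-4},\qquad \eta=N^{-14},\qquad \varepsilon=N^{-c_0},\qquad \Lambda=\varepsilon^{-3}.
$$
We write $O^*(a)$ for a quantity bounded in absolute value by $N^ca$, where $c$ does not depend on $c_0$. The integer $c_0$ is a sufficiently large absolute constant, and $N$ is large in terms of $c_0$. In particular, every term $O^*(\varepsilon^{1/2})$ below is at most $N^{-3}$.

Let $m_k$ be the number of constraints that involve round $k$, and put
$$
w_k=(1-q)^{N-k},\qquad \beta_k=\frac{m}{m_kw_k}\in[1,4N].
$$
In the space with coordinates $(t,u,z)\in\mathbb R^N\times\mathbb R^m\times(\mathbb R^2)^N$ we take two kinds of points.

- For $k\le N$ and $\omega\in\mathcal E$, the *exit point* $(k,\omega)$ has $t=(0,\dots,0,1,q,\dots,q)$, with $1$ in position $k$. It has $u=0$, $z_k=(1+\varepsilon)\omega$, and $z_j=0$ for $j\ne k$.
- For $i\le m$ and $a\in\mathcal A_i$, the *answer point* $(i,a)$ has $t=0$ and $u=e^i-\frac1m(1,\dots,1)$. It has $z_k=\varepsilon\beta_ka_k$ for $k\in I_i$, and $z_k=0$ otherwise.

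Define the affine functions
$$
\gamma_k=\sum_{j\le k}t_j,\qquad \ell_k=\sum_{j\ge k}t_j,\qquad h=\sum_{j}t_j,\qquad \pi_i=u_i+\frac1m\Big(1-\sum_kw_kt_k\Big).
$$
Since $w_k+q\sum_{j>k}w_j=1$, the function $\pi_i$ equals $1$ at the answer points of constraint $i$ and vanishes at all the other points.

We pass to the coordinates
$$
y=\Big(\big(\Lambda(\ell_k-(N-k+1)q)\big)_{k\le N},\ \Lambda u,\ z\Big)\in\mathbb R^n,\qquad n=3N+m .
$$
Thus $y=0$ means $t=(q,\dots,q)$, $u=0$ and $z=0$. Let $V\subset\mathbb R^n$ be the set of exit and answer points. Along a $V$-martingale $Y$, all the affine functions above are bounded continuous martingales, which we denote by the same letters. The *cost* of $Y$ is
$$
J(Y)=\mathbb E\int_0^\infty h\,d\langle Y\rangle=\mathbb E\big[h_\infty\langle Y\rangle_\infty\big].
$$

Suppose that $|Y_0|\le\varepsilon^8$, and let $\mathcal X_k$ be the event that $Y_\infty$ is an exit point of round $k$. Since $t_k(0)=\mathbb P(\mathcal X_k)+q\sum_{j<k}\mathbb P(\mathcal X_j)$, we have
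$$
\mathbb P(\mathcal X_k)=p_k+O^*(\varepsilon^8),\qquad p_k=q(1-q)^{k-1},\tag{4.1}
$$
with no error when $Y_0=0$. Hence the quantity
$$
\Lambda^2\sum_k\mathbb E\int\ell_k\,d\langle\ell_k\rangle=\frac{\Lambda^2}{3}\sum_k\big(\mathbb E\,\ell_k(\infty)^3-\ell_k(0)^3\big)
$$
equals $J_0+O^*(\varepsilon^2)$, where $J_0$ is its explicit rational value for $Y_0=0$.

Put $\tau_k=\langle z_k\rangle$. Using $h=\gamma_{k-1}+\ell_k=\gamma_{k-1}+t_k+\ell_{k+1}$, we obtain
$$
J(Y)=J_0+\Lambda^2\Pi+\sum_k(Q_k+G_k+H_k)+O^*(\varepsilon^2),\tag{4.2}
$$
with the nonnegative terms
$$
\Pi=\sum_k\mathbb E\!\int\!\gamma_{k-1}\,d\langle\ell_k\rangle+\mathbb E\!\int\! h\,d\langle u\rangle,\quad Q_k=\mathbb E\!\int\!\gamma_{k-1}\,d\tau_k,\quad G_k=\mathbb E\!\int\! t_k\,d\tau_k,\quad H_k=\mathbb E\!\int\!\ell_{k+1}\,d\tau_k .
$$
The terms $\Pi$ and $Q_k$ will force the rounds to be played in order. The term $G_k$ will force a fair coin toss in round $k$.

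It remains to define the target cost. For a scalar or a vector $z$, put $\rho(z)=(|z|-\varepsilon)_+$. Let $T$ be the solution of $\mathbb E\rho(B_T)=q$, so that $q^2\le T\le2q^2$. Since the derivative of $\frac13\mathbb E\rho(B_s)^3$ is $\mathbb E\rho(B_s)$, the maximum
$$
g=\max_{s\ge0}\Big(qs-\tfrac13\mathbb E\rho(B_s)^3\Big)
$$
is attained at $s=T$. Set
$$
G_k^*=(1-q)^{k-1}\Big(g+\frac q3\Big),\qquad H_k^*=(N-k)\,q\,p_k(1+\varepsilon)^2,\qquad J^*=J_0+\sum_k(G_k^*+H_k^*).
$$
Quadrature and a grid search compute $J^*$ to within $\varepsilon^2$ in time polynomial in $N$.

### 4.2. From a winning strategy to a martingale

We first show that a winning strategy reaches the target cost.

**Proposition 4.** *If the game has value $1$, then some $V$-martingale with $Y_0=0$ satisfies $J(Y)\le J^*+O^*(\varepsilon^2)$.*

*Proof.* Let $\zeta$ be the first time at which $|B|=1+\varepsilon$. We have $\mathbb P(\zeta<4q^2)\le2e^{-N^8/8}$. So there is $T'\le4q^2$ with $\mathbb E\rho(B_{T'\wedge\zeta})=q$. Put
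$$
\theta=\zeta\wedge\inf\{s\ge T':|B_s|=\varepsilon\}.
$$
Between $T'\wedge\zeta$ and $\theta$, both $\rho(B_s)$ and $(s-T')\rho(B_s)-\frac13\rho(B_s)^3$ are martingales. The first gives $\mathbb P(\theta=\zeta)=q$. The second gives
$$
\mathbb E[\theta;\ \theta=\zeta]\le q\Big(T'+\frac13\Big)-\frac13\mathbb E\rho(B_{T'\wedge\zeta})^3\le g+\frac q3+\varepsilon^2 .\tag{4.3}
$$

Now follow a winning strategy. If it selects $e\in\{e^1,e^2\}$ in round $k$, run a fresh Brownian motion until $\theta$ and set $\omega_k=\operatorname{sign}(B_\theta)\,e$. If $\theta=\zeta$, finish at the exit point $(k,\omega_k)$. Otherwise go to the next round. After round $N$, use a further Brownian motion to draw $i$ uniformly, and finish at the answer point $(i,(\omega_k)_{k\in I_i})$. This point exists because the strategy always wins.

Let $Y_s$ be the conditional expectation of the final point. It is continuous, because the filtration is Brownian. During round $k$ we have
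$$
u=0,\qquad t_j=0\quad(j<k),\qquad t_j=q,\ \ z_j=0\quad(j>k).
$$
Given that round $k$ has just ended without an exit, the final value of $z_k$ has mean $\varepsilon\beta_kw_k(m_k/m)\,\omega_k=\varepsilon\omega_k$. Therefore $z_k=Be$ during round $k$. It follows that $Y_0=0$, $\Pi=0$ and $Q_k=0$.

Round $k$ is reached with probability $(1-q)^{k-1}$, so (4.3) yields $G_k\le G_k^*+\varepsilon^2$. Finally, $\mathbb E\theta=q(1+\varepsilon)^2+(1-q)\varepsilon^2$, and $|z_k|\le\varepsilon\beta_k$ after a round $k$ without exit. Hence $H_k=H_k^*+O^*(\varepsilon^2)$, and (4.2) gives the result. ∎

### 4.3. The analysis of one round

For $\tau\ge0$, $z\in\mathbb R^2$ and $r=|z|$, define
$$
U(\tau,z)=(\tau-T)_+\,\rho(r)-\tfrac13\mathbb E\rho\big(r+B_{(T-\tau)_+}\big)^3,\qquad \mu(\tau,r)=\mathbb E\rho\big(r+B_{(T-\tau)_+}\big).
$$
Then $\partial_\tau U=\mu$, and $\mu$ is nonincreasing in $\tau$. So $U$ is concave in $\tau$, and its tangents at $\tau=T$ and at $\tau=0$ give
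$$
U(\tau,z)\le\tau-T-\tfrac13\quad\text{if }|z|=1+\varepsilon,\qquad\quad U(\tau,0)\le U(0,0)+q\tau .\tag{4.4}
$$
The expectation in $U$ is smallest at $r=0$. Since $\varepsilon$ is much smaller than $\sqrt\eta$, this gives
$$
U(\tau,z)\le\tau\rho(z)-c\,\eta^{3/2}\,\mathbf 1_{\{\tau<T-\eta\}}.\tag{4.5}
$$

The next lemma shows that a planar martingale along which $U$ barely increases tosses an almost fair coin, and then remains on the side that the coin selects.

**Lemma 5.** *Let $z$ be a continuous martingale in $\mathbb R^2$ with $|z|\le1+\varepsilon$ and with deterministic $z_0$, $|z_0|\le\varepsilon$. Let $\tau=\langle z\rangle$, let $S$ be a stopping time, and put $\Delta=\mathbb E\,U(\tau_S,z_S)-U(0,z_0)$. Then $\Delta\ge0$.*

*Assume moreover that $\Delta=O^*(\varepsilon^{3/2})$ and $\mathbb P(\tau_S<T-\eta)=O(N^{-3})$. Define*
$$
\iota=S\wedge\inf\{s:\tau_s\ge\varepsilon\},\qquad \sigma=S\wedge\inf\{s:\tau_s\ge T+\eta\},\qquad \Omega=\{\tau_\sigma\ge T-\eta,\ |z_\sigma|\ge\sqrt\eta\},
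$$
*and $\nu=z_\sigma/|z_\sigma|$, with $\nu=e^1$ if $z_\sigma=0$. Then the following statements hold.*

*(i) $\mathbb P(\Omega)=1-O(N^{-3})$.*

*(ii) $\mathbb E[\xi\cdot\nu]=O(N^{-3})$ for every $\mathcal F_\iota$-measurable $\xi$ with $|\xi|\le1$.*

*(iii) $\mathbb E[(\varepsilon-\nu\cdot z_S)_+;\ \Omega]=O^*(\varepsilon^{3/2})$.*

*Proof.* Let $A$ be the increasing part of the submartingale $\rho(z)$. Let $d\tau^\perp$ be the part of $d\tau$ due to motion orthogonal to $z$, taken to be zero at $z=0$. Put $d\Xi=|z|^2d\tau^\perp$.

The second summand of $U$ is $C^2$ in $z$. Its Hessian has the radial eigenvalue $-2\mu$ and the tangential eigenvalue $-2\bar\mu$, where $\bar\mu$ is the mean of $\mu(\tau,\cdot)$ over $[0,r]$. Itô's formula, applied separately for $\tau\le T$ and for $\tau\ge T$, gives
$$
\Delta=\mathbb E\int_0^S(\mu-\bar\mu)\,d\tau^\perp+\mathbb E\int_0^S(\tau-T)_+\,dA .\tag{4.6}
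$$
The function $\mu$ is even and convex in $r$. Hence $\mu-\bar\mu\ge\frac12(\mu(\tau,r)-\mu(\tau,0))\ge0$, which proves $\Delta\ge0$.

By symmetry, $\mathbb E|r+B_s|-\mathbb E|B_s|=\mathbb E(r-|B_s|)_+$. This is at least $cr^2$ for $r\le2$ and $s\le1$. Thus $\mu(\tau,r)-\mu(\tau,0)\ge cr^2-\varepsilon$, and (4.6) yields
$$
\mathbb E\,\Xi_S=O^*(\varepsilon).\tag{4.7}
$$

*Item (i).* Up to time $\sigma$, put $v=T+2\eta-\tau\ge\eta$ and $R=|z|^2$. Then
$$
dR=2z\cdot dz+d\tau,\qquad d\langle R\rangle=4R\,d\tau-4\,d\Xi .
$$
The function $\phi(v,R)=v^{-1/2}e^{-R/(2v)}$ satisfies $\phi_v=\phi_R+2R\phi_{RR}$. So the drift of $\phi(v,R)$ is $-2\phi_{RR}\,d\Xi\le0$, and $\mathbb E\phi(v_\sigma,R_\sigma)\le T^{-1/2}$. Outside an event of probability $O(N^{-3})$ we have $\tau_\sigma\ge T-\eta$, that is, $v_\sigma\le3\eta$. Hence
$$
\mathbb E\,e^{-R_\sigma/(2v_\sigma)}\le\sqrt{3\eta/T}+O(N^{-3})=O(N^{-3}).\tag{4.8}
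$$
The integrand is at least $e^{-1/2}$ when $R_\sigma<\eta$, and (i) follows.

*Item (ii).* Put
$$
\psi(v,R)=(2\pi)^{-1/2}\int_v^\infty s^{-3/2}e^{-R/(2s)}\,ds,\qquad W=\psi(v,R)\,z .
$$
We have $\sqrt R\,\psi=\mathbb P(|B_v|\le\sqrt R)$ and $\psi_v=3\psi_R+2R\psi_{RR}$. The first identity gives $|\nu-W_\sigma|\le e^{-R_\sigma/(2v_\sigma)}$. The second shows that the drift of $W$ is
$$
-2\psi_{RR}\,z\,d\Xi-2\psi_R\big(z\,|dz|^2-(z\cdot dz)\,dz\big).
$$
For $v\ge\eta$, the functions $\psi$, $\psi_R$ and $\psi_{RR}$ are $O^*(1)$. By the Kunita–Watanabe inequality, the integral of the last bracket up to $\sigma$ has total variation $O((\Xi_\sigma\tau_\sigma)^{1/2})$. So, by (4.7), the drift has expected total variation $O^*(\varepsilon^{1/2})$.

Also $\mathbb E|z_\iota|^2\le\varepsilon+\varepsilon^2$, whence $\mathbb E|W_\iota|=O^*(\varepsilon^{1/2})$. Optional stopping between $\iota$ and $\sigma$ gives $\mathbb E[\xi\cdot W_\sigma]=O^*(\varepsilon^{1/2})$. Now (ii) follows from (4.8).

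*Item (iii).* On $\Omega$, the process $\rho(z_s)+\varepsilon-\nu\cdot z_s$, for $s\ge\sigma$, starts at $0$, has drift $dA$, and dominates $(\varepsilon-\nu\cdot z_s)_+$. Hence the expectation in (iii) is at most $\mathbb E[A_S-A_\sigma]$. By (4.6), this is at most $\Delta/\eta$. ∎

### 4.4. From a martingale to a good strategy

We can now prove a converse of Proposition 4.

**Proposition 6.** *If some $V$-martingale with $|Y_0|\le\varepsilon^8$ satisfies $J(Y)\le J^*+\varepsilon^{3/2}$, then the game has value greater than $1/2$.*

*Proof. Step 1: the later rounds are frozen.* Since $\sum_k(G_k^*+H_k^*)=O(1)$, equation (4.2) gives $\Pi=O(\varepsilon^6)$. Define the stopping times
$$
S_k=\inf\{s:\gamma_k(s)\le\varepsilon^2\},\qquad S_1\le\dots\le S_N .
$$
Before $S_k$ we have $h\ge\varepsilon^2$, and $\gamma_{j-1}\ge\varepsilon^2$ for $j>k$. So $\mathbb E\langle u\rangle_{S_k}$ and $\mathbb E\langle\ell_j\rangle_{S_k}$, for $j>k$, are $O(\varepsilon^4)$. Therefore, in the $L^2$ norm,
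$$
\|u(S_k)\|_2=O(\varepsilon^2),\qquad\|t_j(S_k)-q\|_2=O(\varepsilon^2)\quad(j>k).\tag{4.9}
$$
Put
$$
\lambda_k=\mathbb E\big[|z_k(\infty)|\ \big|\ \mathcal F_{S_k}\big]=(1+\varepsilon)\,\mathbb P(\mathcal X_k\mid\mathcal F_{S_k})+\varepsilon\beta_k\sum_{i:\,k\in I_i}\pi_i(S_k).
$$
On $\{S_k<\infty\}$ we have $\mathbb P(\mathcal X_k\mid\mathcal F_{S_k})\le\gamma_k(S_k)\le\varepsilon^2$. So (4.9) and the definitions of $\pi_i$ and $\beta_k$ give
$$
\big\|(\pi_i(S_k)-w_k/m)\,\mathbf 1_{\{S_k<\infty\}}\big\|_2=O^*(\varepsilon^2),\qquad\big\|(\lambda_k-\varepsilon)\,\mathbf 1_{\{S_k<\infty\}}\big\|_2=O^*(\varepsilon^2).\tag{4.10}
$$
The value $\gamma_k(\infty)$ is at least $1$ on $\mathcal X_1\cup\dots\cup\mathcal X_k$ and is $0$ elsewhere. Hence this union contains $\{S_k=\infty\}$, and by optional stopping the difference has probability at most $\varepsilon^2$. In particular, $\mathbb P(S_k=\infty)=O(N^{-3})$.

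*Step 2: every round is nearly optimal.* We have
$$
\mathbb E\tau_k(S_k)=\mathbb E|z_k(S_k)|^2-|z_k(0)|^2\ge(1+\varepsilon)^2p_k-O^*(\varepsilon^2).
$$
Together with (1.1) and (4.9), this gives
$$
H_k\ge\mathbb E[\ell_{k+1}(S_k)\,\tau_k(S_k)]\ge H_k^*-O^*(\varepsilon^2).
$$
Likewise $G_k\ge\mathbb E[t_k(S_k)\tau_k(S_k)]$. By (4.4) and (4.5), at time $S_k$ we have
$$
t_k\tau_k-U(\tau_k,z_k)\ \ge\ \begin{cases}T+\frac13&\text{on }\{S_k=\infty\}\cap\mathcal X_k,\\[2pt] -U(0,0)&\text{on }\{S_k=\infty\}\cap\mathcal X_j,\ j<k,\\[2pt] c\,\eta^{3/2}\mathbf 1_{\{\tau_k<T-\eta\}}-\tau_k\rho(z_k)&\text{on }\{S_k<\infty\}.\end{cases}
$$
In the last case $\rho(z_k)\le|\lambda_k-\varepsilon|$. So $\tau_k\rho(z_k)$ contributes $O^*(\varepsilon^2)$ to the expectation, by (1.1) and (4.10).

Let $\Delta_k\ge0$ be the quantity of Lemma 5 for $(z_k,S_k)$. Taking expectations, and using (4.1) and $g=qT+U(0,0)$, we obtain
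$$
G_k\ge G_k^*+\Delta_k+c\,\eta^{3/2}\,\mathbb P\big(S_k<\infty,\ \tau_k(S_k)<T-\eta\big)-O^*(\varepsilon^2).
$$
Insert the bounds for $G_k$ and $H_k$ in (4.2). It follows that $Q_k$, $\Delta_k$ and the last probability are all $O^*(\varepsilon^{3/2})$. So the whole of Lemma 5 applies to each $(z_k,S_k)$. Denote its objects by $\iota_k,\sigma_k,\nu_k,\Omega_k$. The event $\Omega=\bigcap_k\Omega_k$ has probability $1-O(N^{-2})$.

*Step 3: the rounds occur in order.* The inequality $|z_j|\le2t_j+\varepsilon\beta_j$ holds on $V$, and hence on its Euclidean convex hull. So $t_j(\sigma_j)\ge\sqrt\eta/4$ on $\Omega_j$. For $j<k$, (1.1) gives $\mathbb E[t_j(\sigma_j)\tau_k(\sigma_j)]\le Q_k$. Therefore
$$
\mathbb P\big(\Omega,\ \tau_k(\sigma_j)\ge\varepsilon\big)=O^*(\varepsilon^{1/2}).
$$
On $\Omega$ we have $\tau_k(\iota_k)=\varepsilon$. Thus, with probability $1-O(N^{-2})$,
$$
\sigma_j\le\iota_k\qquad\text{for all }j<k.\tag{4.11}
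$$

*Step 4: the directions satisfy the constraints.* Conditioning on $\mathcal F_{S_k}$, and using Lemma 5(iii) and (4.10), we get
$$
\mathbb E\big[|z_k(\infty)|-\nu_k\cdot z_k(\infty);\ \Omega_k,\ S_k<\infty\big]=\mathbb E\big[\lambda_k-\nu_k\cdot z_k(S_k);\ \Omega_k,\ S_k<\infty\big]=O^*(\varepsilon^{3/2}).
$$
The first integrand is nonnegative. If $Y_\infty$ is an answer point $(i,a)$ with $k\in I_i$, then $S_k<\infty$ and this integrand equals $\frac12\varepsilon\beta_k|\nu_k-a_k|^2$.

Say that constraint $i$ *fails* if no $a\in\mathcal A_i$ satisfies $|\nu_k-a_k|\le N^{-2}$ for all $k\in I_i$. By Markov's inequality,
$$
\mathbb E[\pi_i(\infty);\ \Omega,\ i\text{ fails}]=O^*(\varepsilon^{1/2}).
$$
The event here belongs to $\mathcal F_{S_N}$, so $\pi_i(\infty)$ may be replaced by $\pi_i(S_N)$. Then (4.10) with $k=N$ gives $\mathbb P(\Omega,\ S_N<\infty,\ i\text{ fails})=O^*(\varepsilon^{1/2})$.

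Let $\omega_k$ be a point of $\mathcal E$ nearest to $\nu_k$. Every round belongs to some constraint. So, with probability $1-O(N^{-2})$, the sequence $(\omega_k)$ is winning, $|\nu_k-\omega_k|\le N^{-2}$ for all $k$, and (4.11) holds.

*Step 5: comparison with the game.* Let $\operatorname{val}_k(\omega_1,\dots,\omega_k)$ be the value of the game after $k$ rounds. Then $\operatorname{val}_{k-1}$ is the larger of the two averages of $\operatorname{val}_k$ over $\omega_k=\pm e^1$ and over $\omega_k=\pm e^2$. Let $\xi_k(\omega_1,\dots,\omega_{k-1})\in\mathbb R^2$ have the two corresponding half-differences as its coordinates. Then
$$
|\xi_k|\le1,\qquad \operatorname{val}_k\le\operatorname{val}_{k-1}+\xi_k\cdot\omega_k .
$$
Let $\hat\xi_k=\xi_k$ if $\sigma_j\le\iota_k$ for all $j<k$, and let $\hat\xi_k=0$ otherwise. This vector is $\mathcal F_{\iota_k}$-measurable. On the event found in Step 4,
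$$
1=\operatorname{val}_N\le\operatorname{val}_0+\sum_k\hat\xi_k\cdot\nu_k+\frac1N .
$$
On its complement, the sum is at least $-N$. Taking expectations and applying Lemma 5(ii), we conclude that $\operatorname{val}_0\ge1-O(1/N)>1/2$. ∎

## 5. The complexity of projection and interpolation

In this section we first prove the upper bounds. We then transfer the construction of Section 4 to hyperbolic space.

### 5.1. Computing in polynomial space

For a finite set $Z\subset\mathcal B=\mathbb B\times[-M,M]$, let $Z_0=Z$, and let $Z_{k+1}\supseteq Z_k$ be the set of midpoints of pairs of points of $Z_k$. Put $d_k=d(\cdot,Z_k)$. Joint convexity of the distance gives
$$
d_{k+1}(\operatorname{mid}(p,p'))\le\tfrac12\big(d_k(p)+d_k(p')\big).\tag{5.1}
$$
The next lemma shows that polynomially many generations approximate the hull.

**Lemma 7.** *There is a polynomial $P$ such that, for $0<\delta<1$ and $k\ge P(n,M,1/\delta)$, we have $d_k\le\delta$ on $\operatorname{conv}Z$.*

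*Proof.* Let $0<s\le1/10$ and $k\ge Ms^{-7}$. Put $F=\frac1k\sum_{j<k}d_j\ge d_k$. This function is $1$-Lipschitz and vanishes on $Z$. By (5.1), it is midpoint convex near $\mathcal B$ up to an additive error $O(M/k)$.

In coordinates, the geodesic through $p$ with velocity $v$ has the endpoints $p\pm v-\frac12\Gamma_p(v)+O(|v|^3)$. Here $\Gamma$ is given by (2.1) in the first factor and vanishes in the second. So, for $p\in\mathcal B$, $|w|\le s$ and $|v|=s^3$,
$$
F(p+w)\le\frac12\sum_\pm F\big(p+w\pm v-\tfrac12\Gamma_p(v)\big)+O(s^7).
$$
Average over $w$ against a smooth product density supported in $\{|w|\le s\}$. The resulting function $\tilde F$ satisfies $|\tilde F-F|=O(s)$. Its derivatives of order $j\le3$ are $O(n^cs^{1-j})$. Taylor's formula and division by $|v|^2=s^6$ give $\operatorname{Hess}\tilde F\ge-O(n^cs)$ on the convex set $\mathcal B$.

Adding $O(n^cs)\,d(\cdot,(o,0))^2$ therefore makes $\tilde F$ convex on $\mathcal B$. The maximum of the sum over $\operatorname{conv}Z$ is attained on $Z$. Hence $F=O(n^cM^2s)$ on $\operatorname{conv}Z$, and it remains to choose $s$. ∎

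**Proposition 8.** *Membership and Interpolation are solvable in polynomial space. For an instance of Membership, a point within $1/M$ of the projection of $p$ onto $\operatorname{conv}Z$ can also be computed in polynomial space.*

*Proof.* By (5.1),
$$
d_{k+1}(p)=\min_{p',p''\in\mathcal B}\Big\{d(p,\operatorname{mid}(p',p''))+\tfrac12\big(d_k(p')+d_k(p'')\big)\Big\},
$$
where the minimum is attained at points of $Z_k$. Restrict $p'$ and $p''$ to a grid of inverse polynomial mesh, and evaluate the recursion depth first. The errors add up over the levels, and each level stores two grid points. By Lemma 7, this computes the distance to $C=\operatorname{conv}Z$ within any inverse polynomial $\delta$, in polynomial space.

We can therefore enumerate a set of grid points at Hausdorff distance $O(\delta)$ from $C$. Maximizing the $O(M)$-Lipschitz functions of Lemma 1 over this set approximates the defect. Moreover,
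$$
d(p,p')^2\ge d(p,C)^2+d(P_C(p),p')^2\qquad\text{for all }p'\in C .
$$
So an enumerated point whose distance to $p$ is least, up to $\delta$, lies within $O(\sqrt{M\delta})$ of $P_C(p)$. ∎

### 5.2. The intrinsic projection

Given a game, take $V$, $h$ and $J^*$ from Section 4, and set
$$
\alpha=\varepsilon^7,\qquad\delta=\alpha^4,\qquad X=\alpha V\subset\mathbb H^n,\qquad r(\alpha y)=h(y)\Big(1+\frac{\alpha^2}2|y|^2\Big)\in[0,3].
$$
Choose a rational number $r^*\in(0,1)$ within $\alpha^2\varepsilon^2$ of
$$
Nq+\frac{\alpha^2}2\Big(J^*+\frac12\varepsilon^{3/2}\Big).
$$
Let $C$ be the closed convex hull of the points $(x,r(x))$ and $(x,3)$, for $x\in X$. All these data are rational and computable in polynomial time, and $1/\delta$ is polynomial in $N$.

**Proposition 9.** *The following statements hold.*

*(i) If the game has value $1$, then every convex $f:\mathbb H^n\to\mathbb R$ with $f\le r$ on $X$ satisfies $f(o)\le r^*-\delta$. Moreover, $(o,r^*)\in C$.*

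*(ii) If the game has value at most $1/2$, then every $(x,r')\in C$ with $d(o,x)<\delta$ satisfies $r'\ge r^*+\delta$.*

*Proof.* The $X$-martingales are the processes $K=\alpha Y$, where $Y$ is a $V$-martingale. They are bounded by some $b=O^*(\alpha\Lambda)=O^*(\varepsilon^4)$, and $b^4=O^*(\alpha^2\varepsilon^2)$. The integral in (3.1) equals $(1+O(b^2))\langle K\rangle$. By (1.1), the terms of order at least two in the exponential have expectation $O(b^4)$. Also,
$$
r(K_\infty)\sqrt{1-|K_\infty|^2}=h(Y_\infty)\,(1+O(b^4)).
$$
Consequently, if $|K_0|\le\delta$, then
$$
\mathbb E[D_\infty r(K_\infty)]=Nq+\frac{\alpha^2}2\big(J(Y)+O^*(\varepsilon^2)\big).\tag{5.2}
$$

*Item (i).* The first assertion follows from Proposition 4, Lemma 2(i) and (5.2). Apply it to $f_{C,L}$ and let $L\to\infty$. By compactness, $(o,r')\in C$ for some $r'\le r^*-\delta$. Since $o=\mathbb EK_\infty$ lies in $\operatorname{conv}X$, we also have $(o,3)\in C$. Hence $(o,r^*)\in C$.

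*Item (ii).* Constant martingales show that the generators of $C$ lie in the convex set $\mathcal M$ of Lemma 2(ii). So $C$ lies in the closure of $\mathcal M$. If $|K_0|<\delta$, then $|Y_0|\le\varepsilon^8$, and Proposition 6 gives $J(Y)>J^*+\varepsilon^{3/2}$. The assertion now follows from (5.2). ∎

We obtain the first main result.

**Theorem 10.** *Membership is PSPACE-complete. Computing a point within $1/M$ of the intrinsic projection onto the convex hull of finitely many points of $\mathbb H^n\times\mathbb R$ is PSPACE-hard, even when all points lie in $\mathbb B\times[0,3]$ and $M$ is written in unary.*

*Proof.* By Proposition 9, the distance from $(o,r^*)$ to $C$ is $0$ if the game has value $1$. It is at least $\delta$ if the value is at most $1/2$. A point within $\delta/3$ of the projection distinguishes the two cases. Lemma 3 and Proposition 8 complete the proof. ∎

**Remark 2.** The hardness of approximate projection passes to spaces that contain $\mathbb H^n\times\mathbb R$ through an explicit totally geodesic embedding. For example, let $p$ lie on the hyperboloid and let $\mathrm J=\operatorname{diag}(1,\dots,1,-1)$. The map
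$$
(p,r)\mapsto e^{r\sqrt{8/(n+1)}}\,(2pp^\top+\mathrm J)
$$
into the positive definite matrices, with the affine-invariant metric, multiplies distances by $\sqrt8$. Rounding the images is harmless, because moving each generator by at most $\delta'$ moves the hull by at most $\delta'$.

### 5.3. Convex interpolation

Proposition 9 concerns function values only, and we do not know a subgradient at $o$. To obtain first-order data, we add one dimension and replace $o$ by a point at which the function is very steep.

**Theorem 11.** *Interpolation is PSPACE-complete. In particular, it is PSPACE-hard to decide whether given points, values and subgradients on a hyperbolic space form come from a convex function.*

*Proof.* By Proposition 8, only hardness remains. We keep the data of Section 5.2 and regard $\mathbb H^n$ as the hyperplane $x_{n+1}=0$ in $\mathbb H^{n+1}$.

*The data on $X$.* To an exit point $(k,\omega)$ and to an answer point $(i,a)$ we attach, respectively, the affine functions
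$$
\omega\cdot z_k-\frac12,\qquad\qquad\sum_{k\in I_i}\frac{a_k\cdot z_k}{\varepsilon\beta_k}-|I_i|+\frac12-\frac6\varepsilon(1-\pi_i).
$$
Each is at least $1/2$ at its own point, and is negative at the origin and at all other points of $V$. For $x\in X$, let $\chi_x$ be the corresponding function of the first $n$ Klein coordinates. Define
$$
\psi_x(x')=r(x)\,\frac{\chi_x(x')_+}{\chi_x(x)}\Big(\frac{1-|x|^2}{1-|x'|^2}\Big)^{1/2},\qquad x'\in\mathbb H^{n+1}.
$$
This is the positive part of a linear function on the hyperboloid, so it is convex. It equals $r(x)$ at $x$ and vanishes at the other points of $X$. At $x$ we prescribe the value $r(x)$ and the differential of $\psi_x$. This differential is rational and polynomially bounded.

*The additional point.* Put
$$
\bar x=\tfrac12e^{n+1},\qquad b=d(o,\bar x)\in(0.5,0.6),\qquad L=\delta^{-4},\qquad\delta'=\delta/10 .
$$
At $\bar x$ we prescribe a rational value $\bar r\in[r^*+Lb,\ r^*+Lb+\delta']$. We also prescribe the subgradient of length $L+8\delta'$ that points away from $o$, namely the covector $\frac43(L+8\delta')e^{n+1}$. The corresponding function $\bar l$ of Definition 2 satisfies
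$$
\bar l(o)=\bar r-(L+8\delta')\,b\ge r^*-\delta/2 .
$$

*Games of value $1$.* By Proposition 9(i), every convex $f$ with $f\le r$ on $X$ has $f(o)\le r^*-\delta$. So the defect is at least $\delta/2$.

*Games of value at most $1/2$.* By Proposition 9(ii), $f_{C,1/\delta}(o)\ge r^*$. Subtracting a constant gives a convex, $\delta^{-1}$-Lipschitz function $F$ on $\mathbb H^n$ with $F(o)=r^*$ and $F\le r$ on $X$. Define
$$
F_1(x)=\inf_{x'\in\mathbb H^n}\{F(x')+L\,d(x,x')\},\qquad x\in\mathbb H^{n+1}.
$$
This is a finite convex extension of $F$, and $F_1(\bar x)\le r^*+Lb\le\bar r$.

Let $P$ be the hyperplane that bisects the segment $[o,\bar x]$ orthogonally, and let $P^+$ be its closed side containing $\bar x$. If $x'\in\mathbb H^n$ and $s=d(o,x')$, then $\sinh d(x',P)=\sinh(b/2)\cosh s$. So $d(x',P)\ge b/2+c\min\{s,s^2\}$. Hence, on $P$,
$$
F_1\ge r^*+\frac{Lb}2+\inf_{s\ge0}\Big(cL\min\{s,s^2\}-\frac s\delta\Big)=r^*+\frac{Lb}2-O(\delta^2).
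$$

On $P^+$ consider the convex function
$$
F_2=\bar r+(L+8\delta')\big(d(\cdot,P)-b/2\big).
$$
It has the prescribed value and differential at $\bar x$. On $P$ it is at most $r^*+Lb/2-\delta'$, and so it is smaller than $F_1$ there. Let $F_3=\max\{F_1,F_2\}$ on $P^+$, and let $F_3=F_1$ elsewhere. Then $F_3=F_1$ near $P$. So $F_3$ is locally convex, and hence convex.

Finally, put
$$
f=\max\Big\{F_3,\ \max_{x\in X}\psi_x\Big\}.
$$
We have $F_3\le r$ on $X$ and $F_3(\bar x)=\bar r$, and every $\psi_x$ vanishes at $\bar x$. So the convex function $f$ takes all the prescribed values. At each data point it is touched from below, locally, by a differentiable function with the prescribed differential. That differential is therefore a subgradient of $f$, and the data are interpolable.

All the data, as well as $2/\delta$, are bounded by a polynomial $M$ in $N$. Since PSPACE is closed under complementation, Lemma 3 gives the result. ∎

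The following consequence rules out efficiently checkable interpolation conditions of any form.

**Corollary 12.** *Unless NP = PSPACE, interpolable data on hyperbolic space forms do not in general have certificates of polynomial length that can be checked in polynomial time. The same holds for data with defect at least $1/M$.*

*Proof.* By Theorem 11, either kind of certificate would place PSPACE in NP or in coNP. These two inclusions are equivalent. ∎

## 6. Conclusions

Convex sets and convex functions behave very differently on hyperbolic space forms. Convex sets are described by convex cones, and projecting onto a finitely generated one is a convex quadratic program. Convex functions, through their epigraphs in $\mathbb H^n\times\mathbb R$, can encode every computation in polynomial space. Unless NP = PSPACE, an exact worst-case analysis of first-order methods in this setting therefore cannot rest on efficiently checkable interpolation conditions for arbitrary data.

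The growth of the dimension is essential. For fixed $n$, tabulating the recursion of Proposition 8 takes time polynomial in $M$ and in the length of the data. The results also do not affect the sets whose projections are given explicitly in [1].

We leave three questions open: the precise complexity of interpolation without a gap, for which we have proved only hardness; interpolation by functions with a prescribed Lipschitz constant of the gradient; and projection onto convex hulls in complex hyperbolic spaces, which contain no totally geodesic copy of $\mathbb H^n\times\mathbb R$.

## References

[1] R. Bergmann, O. P. Ferreira, S. Z. Németh, and J. Zhu. On projection mappings and the gradient projection method on hyperbolic space forms. arXiv preprint, April 2025.

[2] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[3] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26:369–400, 1997.

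[4] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[5] C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. In *Conference on Learning Theory*, 2023. arXiv:2306.02959.

[6] C. Criscitiello, H. Nieuwboer, and M. Walter. Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319, 2026.

[7] M. Émery. *Stochastic Calculus in Manifolds*. Springer, 1989.

[8] O. P. Ferreira, M. L. N. Gonçalves, A. M. González, and M. S. Louzeiro. Projected gradient method on Hadamard manifolds. arXiv:2609.00540, 2026.

[9] P. T. Fletcher, J. Moeller, J. M. Phillips, and S. Venkatasubramanian. Computing hulls and centerpoints in positive definite space. arXiv:0912.1580, 2009.

[10] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

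[11] A. Lubiw, D. Maftuleac, and M. Owen. Shortest paths and convex hulls in 2D complexes with non-positive curvature. arXiv:1603.00847, 2016.

[12] A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. arXiv:2103.15189, 2021.

[13] A. M. Oberman and L. Silvestre. The Dirichlet problem for the convex envelope. *Trans. Amer. Math. Soc.*, 363:5871–5886, 2011.

[14] J. Obłój. The Skorokhod embedding problem and its offspring. *Probab. Surv.*, 1, 2004.

[15] C. H. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 31:288–301, 1985.

[16] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

[17] A. Shamir. IP = PSPACE. *J. ACM*, 39:869–877, 1992.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

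[19] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
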